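# Explaining Every Instance at Once: The Exact Query Complexity of Tabular LIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular LIME queries the model at points that do not depend on the instance being explained. We determine how much such a sample can reveal about the explanations of an arbitrary bounded model with $d$ features. At any fixed bandwidth, the minimax mean squared error with $n$ queries is asymptotically a staircase: it is constant for $d^{k-1}\ll n\ll d^k$, and we find the exact height of each step $k\ge2$. These heights can be attained from LIME's own sample, and no adaptive algorithm does better. LIME's weighted regression, however, keeps a constant error until $n$ is exponential in $d$, whatever weights it uses. For Shapley values, the same theorem gives steps of height $(\log 2)/k$. The main tool is a higher-order form of the Majority is Stablest theorem: every bounded function is a function of a few polynomials of degree less than $k$, plus a remainder whose noise stability is at most $\frac2\pi\arcsin(r^k)+\varepsilon$.

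## 1. Introduction

A black-box model is seldom explained only once. A lender or a hospital needs an explanation for each decision, and the model may be too complex to be learned from any reasonable number of queries. One can still hope that its explanations are simpler than the model itself.

Tabular LIME (Ribeiro et al., 2016) implicitly relies on this hope. It draws its perturbed examples from one global distribution, and the instance enters only afterwards, through a weighted regression. Garreau and von Luxburg (2020) computed the limit of this procedure as the sample size grows. At a fixed bandwidth, their guarantee requires a sample size exponential in the dimension. They close by suggesting that other weights might serve better, and that the analysis might lead to a better method. This raises the question that we answer here: *how accurately can one batch of $n$ queries explain an arbitrary model at all instances, and can any choice of weights achieve this accuracy?*

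**Main findings.**

- **The exact risk (Section 3.1).** For each $k\ge2$, the minimax error converges to a constant $V_k$ when $d^{k-1}\ll n\ll d^k$. We identify $V_k$ at every bandwidth.
- **No choice of weights attains it (Section 3.2).** For all nonnegative weights and every ridge penalty, the error of Tabular LIME stays bounded away from zero when $\log n=o(d)$.
- **A structure theorem (Section 3.3).** Once functions of a few low-degree polynomials are removed, a bounded model obeys a sharp Gaussian bound.
- **Closed forms (Section 4).** For LIME with $p$ bins,
$$V_k=\frac{p^2}{(p-1)^2}\cdot\frac{2k\rho^{2k-2}}{\pi\sqrt{1-\rho^{4k}}}\qquad\text{whenever }\rho^{2k}\le\tfrac1{16},$$
where $\rho\in(0,1)$ is an explicit function of the bandwidth. For Shapley values, $V_k=(\log2)/k$.

**Related work.** Visani et al. (2020) observed that LIME's kernel loses its effect in high dimension. Tan et al. (2023) obtained faster convergence by sampling near the instance, which requires new queries for each instance. Karakaya and Ercetin (2026) study the query limits of a single explanation. Methods that share their cost across instances are called *amortized* (Jethani et al., 2022; Covert et al., 2024), and Whitehouse et al. (2026) give rates for learning the SHAP function within a prescribed class. Our lower bound applies to every amortized method.

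The low-degree algorithm of Linial et al. (1993) gives an elementary upper bound, which misses $V_k$ by a factor of up to $\pi/2$. Staircases at $n=d^k$ are known for kernel methods (Ghorbani et al., 2021), which are linear in the observations. Eskenazis et al. (2023) relate query complexity to metric entropy for bounded polynomials, and we use the same counting of answers. To our knowledge, the exact risk over all algorithms and all bounded models was not known, for LIME or for SHAP.

Our structure theorem is an analogue, at every order $k\ge2$, of the Majority is Stablest theorem (Mossel et al., 2010). Its proof borrows the idea of writing polynomials in terms of asymptotically Gaussian ones from De and Servedio (2014), De et al. (2017) and Herry et al. (2024). The limit theorem we need is of the type of de Jong (1990) and Nourdin and Rosiński (2014), and we prove it by the method of Nualart and Ortiz-Latorre (2008).

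**Summary of the paper.** Section 2 describes the setting. Section 3 states the main result and outlines its proof, and Section 4 evaluates it in three cases. The remaining proofs are in the Appendix.

## 2. Tabular LIME

### 2.1 Sampling and surrogate model

Each of the $d$ features is cut into $p\ge2$ bins. A perturbed example $x$ is obtained by drawing bin indices $b$ uniformly from $[p]^d$, and then drawing each $x_j$ from a fixed distribution on bin $b_j$. Let $x_1,\dots,x_n$ be independent copies of $x$. Their law does not involve the instance $\xi$.

If $\xi$ has bin indices $b^\star$, the interpretable features are $z_j=\mathbf 1_{b_j=b_j^\star}$. Let $Z$ be the matrix with rows $Z_i=(1,z_{i1},\dots,z_{id})$. Tabular LIME returns the minimizer $\hat\beta$ of
$$\sum_{i=1}^n\pi_i\big(f(x_i)-\beta^\top Z_i\big)^2+\omega\|\beta\|^2. \tag{1}$$
The default weights are $\pi_i=\exp(-\|\mathbf 1-z_i\|^2/(2\nu^2))$, where $\nu>0$ is the bandwidth.

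Put $u=e^{-1/(2\nu^2)}$ and $c=(1+(p-1)u)/p$. For default weights, $\omega=0$ and bounded $f$, Theorem 1 of Garreau and von Luxburg (2020) shows that, for $1\le j\le d$, $\hat\beta_j$ converges as $n\to\infty$ to
$$\beta_j^f(\xi)=c^{-d}\frac{pc}{pc-1}\,\mathbb E\big[\pi\,(pc\,z_j-1)f(x)\big].$$
Our target is $\beta^f(\xi)=(\beta^f_j(\xi))_{1\le j\le d}$. Checking the values $z_l=0,1$ in each factor gives
$$\beta^f_j(\xi)=\frac p{p-1}\,\mathbb E\Big[f(x)(pz_j-1)\prod_{l\ne j}\big(1+\rho(pz_l-1)\big)\Big],\qquad \rho:=\frac{1-u}{1+(p-1)u}. \tag{2}$$

### 2.2 The explanation as a function of the instance

Equip $[p]^d$ with the uniform measure, and write $\|\cdot\|$ for the $L^2$ norm. Fix an orthonormal basis $e_0=1,e_1,\dots,e_{p-1}$ of functions on $[p]$, and set $e_\alpha(b)=\prod_ie_{\alpha_i}(b_i)$. The *degree* $|\alpha|$ is the size of the support of $\alpha$. We write $g_S$ for the projection of $g$ on the $e_\alpha$ with support $S$, and $\Pi_mg=\sum_{|S|=m}g_S$. If $g=\Pi_mg$, we call $g$ *homogeneous* of degree $m$.

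For $r\in[0,1)$, a pair $(b,b')$ is *$r$-correlated* if $b$ is uniform and each $b_i'$ independently copies $b_i$ with probability $r$ and is redrawn otherwise. The *noise stability* of $g$ is
$$\mathbb E[g(b)g(b')]=\sum_mr^m\|\Pi_mg\|^2. \tag{3}$$

Let $\bar f(b)=\mathbb E[f(x)\mid b]$. Since $pz_l-1=\sum_{a\ge1}e_a(b_l)e_a(b_l^\star)$, expanding the product in (2) yields
$$\beta_j^f(\xi)=\frac p{p-1}\sum_{S\ni j}\rho^{|S|-1}\bar f_S(b^\star).$$
Hence, when $\xi$ has the law of $x$,
$$\mathbb E\|\beta^f(\xi)\|^2=\sum_m\lambda_m\|\Pi_m\bar f\|^2,\qquad\lambda_m=\frac{p^2}{(p-1)^2}\,m\rho^{2m-2}. \tag{4}$$

## 3. Main result: the exact risk of explaining from a shared sample

We only use the form of identity (4), so we work under the following assumptions.

**Assumption 1 (Bounded model).** The model $f$ takes values in $[-1,1]$.

**Assumption 2 (Explanation map).** The target is $\mathcal E\bar f$, where $\mathcal E$ is a linear map into a Hilbert space satisfying
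$$\|\mathcal Eg\|^2=\|g\|_\lambda^2:=\sum_m\lambda_m\|\Pi_mg\|^2.$$
The numbers $\lambda_m\ge0$ do not depend on $d$ and tend to $0$. We write $\bar\lambda=\max_m\lambda_m$.

For LIME at a fixed bandwidth, $\mathcal E\bar f$ is the function $\xi\mapsto\beta^f(\xi)$ and $\lambda$ is given by (4).

An *$n$-query method* evaluates $f$ at $n$ points, which it may choose randomly and adaptively, and returns an estimate $\hat e$. Its *risk* is $\sup_f\mathbb E\|\hat e-\mathcal E\bar f\|^2$, and $R(n,d)$ denotes the infimum of the risk over all methods. For LIME the risk is $\sup_f\mathbb E\|\hat\beta(\xi)-\beta^f(\xi)\|^2$, with $\xi$ independent of the queries and the intercept omitted. Tabular LIME is itself an $n$-query method.

### 3.1 The staircase

Let $H_\kappa$, $\kappa\in\mathbb N^N$, be the orthonormal Hermite polynomials for the standard Gaussian measure on $\mathbb R^N$.

**Definition 1 (Profiles).** A *profile of order $k$* consists of integers $J,N\ge0$, a vector $\mathbf m=(m_1,\dots,m_N)$ of integers $m_a\ge k$, and a measurable function $\psi:[p]^J\times\mathbb R^N\to[-1,1]$. Writing $\psi(b,y)=\sum_\kappa\psi_\kappa(b)H_\kappa(y)$, its *value* is
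$$\sum_{\kappa\ne0}\sum_{j\ge0}\lambda_{j+\kappa\cdot\mathbf m}\|\Pi_j\psi_\kappa\|^2.$$
We denote by $V_k$ the supremum of these values.

The variable $y_a$ stands for a polynomial of degree $m_a$ that has too many coefficients to be learned. Parseval's identity and the profiles $\psi=\operatorname{sign}(y_1)$ show that
$$\tfrac2\pi\max_{m\ge k}\lambda_m\le V_k\le\max_{m\ge k}\lambda_m. \tag{5}$$

**Theorem 1 (Exact minimax risk).** *Suppose that Assumptions 1 and 2 hold. Let $k\ge2$ and $\varepsilon>0$. There are positive constants $C_0,c_0,d_0$, depending only on $p,k,\lambda,\varepsilon$, with the following properties.*

1. *If $n\ge C_0d^{k-1}$, some method that uses only the sample of Tabular LIME has risk at most $V_k+\varepsilon$.*
2. *If $d\ge d_0$ and $n\le c_0d^k$, every $n$-query method has risk at least $V_k-\varepsilon$.*

*In particular, $R(n,d)\to V_k$ when $n/d^{k-1}\to\infty$ and $n/d^k\to0$.*

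**Direct consequences.** For an error level strictly between $V_{k+1}$ and $V_k$, the query complexity is $\Theta(d^k)$, with no logarithmic factor. Since $V_k\to0$, polynomially many queries reach any fixed accuracy, however complex the model.

The proof also counts bits. A model's explanations can be stored with error $V_k+\varepsilon$ in $O(d^{k-1})$ bits. Error $V_k-\varepsilon$ requires $\Omega(d^k)$ bits in the worst case, even with full access to the model.

**Discussing the assumptions.** We fix the bandwidth because this is the regime in which LIME depends on interactions between features. At the default $\nu^2=0.75d$ we have $\rho=O(1/d)$. By (4), the explanation of $f$ is then that of its additive part $\Pi_1\bar f$, up to a mean squared error $O(d^{-2})$.

**Limitations.** The error is averaged over instances with independent uniform bins, and we make no claim for a prescribed instance. The constant $C_0$ comes from a compactness argument, and the optimal method is an exhaustive search. When $n$ is of order $d^k$, we only know that the risk is asymptotically between $V_{k+1}$ and $V_k$.

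### 3.2 Further consequences: the role of the weights

Theorem 1 shows that LIME's sample is as good as any other. The next result, proved in Appendix F, shows that the regression wastes it.

**Proposition 2 (No choice of weights helps).** *Let $d\ge2$. In (1), let the weights $\pi_i\ge0$ and the penalty $\omega\ge0$ be arbitrary functions of $\xi,x_1,\dots,x_n$ for which the minimizer is unique. Then*
$$\sup_f\mathbb E\|\hat\beta(\xi)-\beta^f(\xi)\|^2\ge2\left(\frac{p-1}p\rho-\sqrt{\frac{\log n}{2d}}-\frac3{d-1}\right)_+^2.$$

A cheap repair is to use *signed* weights. Expand the product in (2), keep the powers of $\rho$ up to $k-2$, and replace the expectation by a sample average. This is the low-degree algorithm of Linial et al. (1993). It estimates at most $(pd)^{k-1}$ coefficients of $\bar f$, each with variance at most $1/n$. By (5), its risk is at most $\frac\pi2V_k+\bar\lambda(pd)^{k-1}/n$.

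### 3.3 Outline of the proof of Theorem 1

Let $\mathcal C_K$ be the set of functions $\eta(X_1,\dots,X_K)$ on $[p]^d$, where $\eta:\mathbb R^K\to[-1,1]$ is $K$-Lipschitz and each $X_a$ has degree less than $k$ and norm at most $1$.

**Theorem 3 (Structure of bounded functions).** *For $k\ge2$ and $\varepsilon>0$ there is $K=K(p,k,\lambda,\varepsilon)$ such that, for every $d$ and every $g:[p]^d\to[-1,1]$, some $h\in\mathcal C_K$ satisfies $\|g-h\|_\lambda\le\sqrt{V_k}+\varepsilon$.*

To prove this, we approximate the low-degree part of $g$ by that of a bounded function of linear forms and of polynomials uncorrelated with all products of lower-degree ones (Appendix B). Those of degree at least $k$ behave like Gaussian variables independent of the others, even on a correlated pair of inputs (Appendix A). Averaging them out gives $h$, and what remains is a profile.

The class $\mathcal C_K$ has metric entropy $O(d^{k-1})$, which gives the upper bound (Appendix C). For the lower bound we insert random polynomials into a nearly optimal profile (Appendix D).

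## 4. Special cases of Theorem 1

For $\psi:\mathbb R^N\to[-1,1]$, let $W_l(\psi)$ be the sum of its squared Hermite coefficients of total degree $l$. Suppose that $\lambda_m$ is nonincreasing for $m\ge k$. Since $j+\kappa\cdot\mathbf m\ge k\sum_a\kappa_a$, with equality when $J=0$ and all $m_a=k$, we get
$$V_k=\sup_{N,\psi}\sum_{l\ge1}\lambda_{kl}W_l(\psi). \tag{6}$$

Borell's theorem (Borell, 1985; O'Donnell, 2014, Chapter 11) states that, among $[-1,1]$-valued functions of a given mean, $\sum_lr^lW_l(\psi)$ is largest for $\operatorname{sign}(y_1-a)$. For this function, the terms $l\ge1$ sum to $\frac2\pi\int_0^re^{-a^2/(1+t)}(1-t^2)^{-1/2}\,dt$. Therefore
$$\sum_{l\ge1}r^lW_l(\psi)\le\frac2\pi\arcsin r\qquad(0\le r<1), \tag{7}$$
with equality for $\operatorname{sign}(y_1)$. Thus $\lambda_m=r^m$ gives $V_k=\frac2\pi\arcsin(r^k)$, and Theorem 3 becomes the higher-order Majority is Stablest theorem of the abstract.

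### 4.1 The full LIME explanation

**Corollary 4.** *For Tabular LIME, if $\rho^{2k}\le1/16$, then*
$$V_k=\frac{p^2}{(p-1)^2}\cdot\frac{2k\rho^{2k-2}}{\pi\sqrt{1-\rho^{4k}}}.$$

*Proof.* For $m\ge k$ we have $\lambda_{m+1}/\lambda_m\le(1+1/k)\rho^2\le(e/16)^{1/k}<1$, so (6) applies. With $s=\rho^{2k}$, we have $\lambda_{kl}=\frac{p^2}{(p-1)^2}k\rho^{2k-2}\cdot ls^{l-1}$. We therefore need the derivative of inequality (7), which does not follow from (7) itself. It is Lemma 9 in Appendix E. ∎

At any bandwidth, the condition holds for all large $k$. It holds for all $k\ge2$ when $\nu^2\ge1/(2\log(p+1))$, which for $p=4$ covers $\nu\ge0.56$.

For example, $p=4$ and $\rho=1/2$ give $V_2\approx0.567$, $V_3\approx0.212$ and $V_4\approx0.071$. An error of $0.25$ thus takes $\Theta(d^2)$ queries. By Proposition 2, Tabular LIME needs $e^{\Omega(d)}$ queries to reach it, whatever its weights.

### 4.2 A single interpretable feature

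Fix a feature $j$ and a bin $a$. Suppose that we only want $\beta_j^f(\xi)$, with the error averaged over instances satisfying $b_j^\star=a$.

**Corollary 5.** *At every bandwidth, the conclusions of Theorem 1 hold for this problem with $V_k=\frac8\pi\arcsin(\rho^{2k})$.*

*Proof.* On the other $d-1$ coordinates, set
$$g=\tfrac12\Big(\bar f(a,\cdot)-\tfrac1{p-1}\sum_{a'\ne a}\bar f(a',\cdot)\Big)\in[-1,1].$$
By (2), $\beta_j^f=2\sum_m\rho^m\Pi_mg$. So $\lambda_m=4\rho^{2m}$, and (6) and (7) give $V_k$.

The bounded variable $\frac p{2(p-1)}(p\mathbf 1_{b_j=a}-1)f(x)$ has conditional mean $g$ given the other bins, which is all that Appendix C requires. Conversely, any $g$ arises from the model equal to $g$ when $b_j=a$ and to $-g$ otherwise. A query to this model is a query to $g$, so the lower bound also applies. ∎

### 4.3 Shapley values

Consider the Shapley values $\phi_j(\xi)$ of the game $S\mapsto\mathbb E[f(x)\mid b_S=b_S^\star]$. For discrete features, these are the SHAP values of Lundberg and Lee (2017) with a uniform background.

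**Corollary 6.** *For the vector of Shapley values, $V_k=(\log2)/k$.*

*Proof.* The game equals $S\mapsto\sum_{T\subseteq S}\bar f_T(b^\star)$, so $\phi_j=\sum_{T\ni j}\bar f_T(b^\star)/|T|$. Hence $\lambda_0=0$ and $\lambda_m=1/m$ for $m\ge1$. Since $1/l=\int_0^1r^{l-1}\,dr$, (6) and (7) give
$$V_k=\frac1k\int_0^1\frac2\pi\,\frac{\arcsin r}r\,dr=\frac{\log2}k.\qquad∎$$

## 5. Conclusion: strengths and weaknesses of a shared sample

Sampling without regard to the instance is sound. Polynomially many such queries determine the explanations of any bounded model to any fixed mean squared accuracy, and adaptive queries do not lower any step of the staircase. The exponential cost of Tabular LIME comes from its weighted regression, and no change of nonnegative weights removes it. It remains open whether an efficient algorithm can reach the exact heights $V_k$, and what they become when the features of the instance are dependent.

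# Appendix

## A. A central limit theorem for flat polynomials

In this section the coordinates are i.i.d. on a fixed finite probability space with $q$ points, each of positive mass. We need this generality to treat correlated pairs. We keep the notation $e_\alpha$ for a product orthonormal basis, and $\hat Q(\alpha)$ denotes a coefficient in it. Constants $C$ may depend on the space and on the degrees, but not on $d$.

We use hypercontractivity (O'Donnell, 2014, Chapter 10): for $2\le s<\infty$, polynomials of bounded degree satisfy $\|Q\|_s\le C_s\|Q\|$.

Let $Q$ be homogeneous of degree $m$, and let $0\le c\le m$. Define the matrix $M_c(Q)$, with rows $|\alpha|=m-c$ and columns $|\gamma|=c$, to have entry $\hat Q(\alpha+\gamma)$ if the supports of $\alpha$ and $\gamma$ are disjoint, and $0$ otherwise. Then $\|M_c(Q)\|_F^2=\binom mc\|Q\|^2$.

If $A$ and $B$ are homogeneous of degrees $m-c$ and $c$, then
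$$\mathbb E[QAB]=\hat A^\top M_c(Q)\hat B, \tag{8}$$
because a product $e_\alpha e_\gamma$ with overlapping supports involves fewer than $m$ coordinates. For $m\ge2$, put
$$\tau(Q)=\max_{1\le c\le m-1}\|M_c(Q)\|_{\mathrm{op}}.$$
We call a sequence of homogeneous polynomials *flat* if $\tau\to0$. The influence $\mathrm{Inf}_i(Q)=\sum_{\alpha_i\ne0}\hat Q(\alpha)^2$ is the sum of the squared norms of $q-1$ columns of $M_1(Q)$, so
$$\mathrm{Inf}_i(Q)\le(q-1)\tau(Q)^2. \tag{9}$$

Let $\Delta_iF$ be the increment of $F$ when coordinate $i$ is redrawn, and let $\mathcal L=\sum_mm\Pi_m=\sum_i(I-\mathbb E_i)$, where $\mathbb E_i$ averages out coordinate $i$. Writing $\mathbb E'$ for the average over the redrawn values, define
$$\Gamma(F,G)=\tfrac12\sum_i\mathbb E'[\Delta_iF\,\Delta_iG]=\tfrac12\big(F\mathcal LG+G\mathcal LF-\mathcal L(FG)\big).$$
In particular, $\mathbb E\,\Gamma(F,G)=\mathbb E[G\mathcal LF]$.

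**Lemma 7.** *Let $Q$ and $P$ be homogeneous of degrees $m\ge2$ and $1\le l\le m$. Then $\operatorname{Var}\Gamma(Q,P)\le C\tau(Q)^2\|P\|^2$.*

*Proof.* Define $e_\alpha\diamond e_{\alpha'}$ as the product $e_\alpha e_{\alpha'}$ in which, at each coordinate $i$ of both supports, the factor $e_{\alpha_i}e_{\alpha_i'}$ is replaced by $e_{\alpha_i}e_{\alpha_i'}-\mathbf 1_{\alpha_i=\alpha_i'}$. This function is bounded by $C$. It depends only on the union $U$ of the two supports, and it has mean zero in each coordinate of $U$.

Splitting every shared factor in $QP$ into its mean and its centered part gives
$$QP=\sum_{c=0}^l\ \sum_{|\alpha|=m-c,\ |\alpha'|=l-c}\big(M_c(Q)M_c(P)^\top\big)_{\alpha\alpha'}\ e_\alpha\diamond e_{\alpha'}.$$
If the supports of $\alpha$ and $\alpha'$ share $o$ coordinates, the corresponding term is homogeneous of degree $m+l-2c-o$. So $\Gamma(Q,P)=\frac12(m+l-\mathcal L)(QP)$ has the same expansion, with each term multiplied by $c+o/2$.

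The terms with $c=o=0$ vanish, and the term $c=m$, if present, is constant. Terms with different sets $U$ are orthogonal, and each $U$ carries a bounded number of terms. Hence
$$\operatorname{Var}\Gamma(Q,P)\le C\sum_i\mathrm{Inf}_i(Q)\,\mathrm{Inf}_i(P)+C\sum_{c=1}^{\min(l,m-1)}\|M_c(Q)M_c(P)^\top\|_F^2.$$
For the first sum, use (9) and $\sum_i\mathrm{Inf}_i(P)=l\|P\|^2$. For the second, use $\|MM'\|_F\le\|M\|_{\mathrm{op}}\|M'\|_F$. ∎

In the next lemma and in Appendix B, sequences are indexed by $t\in\mathbb N$ and live in arbitrary dimensions $d_t$. All limits are taken along a fixed nonprincipal ultrafilter. Bounded real sequences then converge, and tight sequences of random vectors converge in law.

**Lemma 8.** *Let $k\ge2$. Let $X_t$ and $Y_t$ be vectors of fixed lengths whose components are homogeneous, of fixed degrees, and bounded in $L^2$. Suppose that the components of $X_t$ have degrees in $\{1,\dots,k-1\}$, and that those of $Y_t$ are flat, with degrees $m_a\ge k$. Then $(X_t,Y_t)$ converges in law to a pair $(X_\infty,Y_\infty)$ in which $Y_\infty$ is centered Gaussian with covariance $\Sigma=\lim\mathbb E[Y_tY_t^\top]$ and is independent of $X_\infty$.*

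*Proof.* We omit $t$. Fix real vectors $u,v$, and put $T=u\cdot X+v\cdot Y$ and $\varphi=e^{\mathrm iT}$. Then $|\Delta_i\varphi-\mathrm i\varphi\Delta_iT|\le\frac12(\Delta_iT)^2$. By Cauchy–Schwarz, hypercontractivity and (9),
$$\sum_i\mathbb E\big[|\Delta_iY_a|(\Delta_iT)^2\big]\le\max_i\|\Delta_iY_a\|\sum_i\|\Delta_iT\|_4^2\le C\tau(Y_a)\|T\|^2\to0.$$
It follows that
$$m_a\mathbb E[Y_a\varphi]=\mathbb E\,\Gamma(Y_a,\varphi)=\mathrm i\,\mathbb E[\varphi\,\Gamma(Y_a,T)]+o(1).$$

Pair $Y_a$ with any component of $X$ or $Y$. A member of the pair with the larger degree is flat, so Lemma 7 applies. Thus $\Gamma(Y_a,T)$ differs by $o(1)$ in $L^2$ from its mean $m_a\mathbb E[Y_aT]$. This mean tends to $m_a(\Sigma v)_a$, since $Y_a$ is orthogonal to $X$.

By uniform integrability, the limiting characteristic function $F(u,v)$ satisfies $\partial_{v_a}F=-(\Sigma v)_aF$. Therefore $F(u,v)=F(u,0)e^{-v^\top\Sigma v/2}$. ∎

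## B. Proof of Theorem 3

Suppose that the theorem fails for some $\varepsilon>0$. For each $t$ there is then a function $g_t:[p]^{d_t}\to[-1,1]$ such that
$$\|g_t-h\|_\lambda>\sqrt{V_k}+\varepsilon\qquad\text{for all }h\in\mathcal C_t. \tag{10}$$

Let $\mathcal H$ be the ultraproduct of the spaces $L^2([p]^{d_t})$. This is the Hilbert space of bounded sequences $F=(F_t)$ with inner product $\lim\langle F_t,G_t\rangle$, modulo sequences of norm zero. The $\Pi_m$ act termwise as mutually orthogonal projections, whose ranges we denote by $\mathcal H_m$. Since $\lambda_m\to0$,
$$\lim\|F_t\|_\lambda^2=\sum_m\lambda_m\|\Pi_mF\|^2=:\|F\|_\lambda^2.$$
The same holds with $r^m$ in place of $\lambda_m$, for $0\le r<1$.

For $m\ge2$, let $\mathcal G_m$ be the subspace of flat elements of $\mathcal H_m$. We call the elements of $\mathcal H_1$ and of the $\mathcal G_m$ *generators*. We always represent an element of $\mathcal H_m$ by homogeneous polynomials.

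**Step 1: polynomials in the generators are dense in each degree.** Let $\mathcal P_m$ be the span of the products of generators whose degrees add up to at most $m$, including the constants. We show by induction that $\mathcal H_m\subseteq\overline{\mathcal P_m}$. This is clear for $m\le1$.

Let $m\ge2$. Apply (8), choosing top singular vectors for each $t$. This shows that $\mathcal G_m$ is the orthogonal complement in $\mathcal H_m$ of the vectors
$$\Pi_m(AB),\qquad A\in\mathcal H_{m-c},\quad B\in\mathcal H_c,\quad1\le c\le m-1.$$
So it suffices to place these vectors in $\overline{\mathcal P_m}$. By induction, $A$ and $B$ have arbitrarily good approximations $A'\in\mathcal P_{m-c}$ and $B'\in\mathcal P_c$. Hölder's inequality and hypercontractivity give
$$\|AB-A'B'\|\le C\big(\|A-A'\|\,\|B\|+\|A'\|\,\|B-B'\|\big).$$
Hence $AB\in\overline{\mathcal P_m}$. The difference $AB-\Pi_m(AB)$ has degree less than $m$, so it lies in $\overline{\mathcal P_m}$ too.

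**Step 2: a bounded approximation of $g=(g_t)$.** Let $\mathcal A\subseteq\mathcal H$ be the vector space of bounded Lipschitz functions of finitely many generators. Generators have bounded moments of every order. Truncating each factor therefore shows that their products lie in $\overline{\mathcal A}$. By Step 1, $\overline{\mathcal A}$ contains every $\mathcal H_m$.

Let $g^\circ$ be the projection of $g$ on $\overline{\mathcal A}$. Then $\Pi_mg=\Pi_mg^\circ$ for all $m$. Choose $\delta>0$ with $\bar\lambda^{1/2}\delta<\varepsilon$, and choose $F\in\mathcal A$ with $\|F-g^\circ\|\le\delta$.

Clipping $F$ to $[-1,1]$ keeps it in $\mathcal A$ and does not increase
$$\|g-F\|^2=\|g-g^\circ\|^2+\|g^\circ-F\|^2.$$
We may thus assume that $F=\psi(X,Y)$, where $\psi$ is Lipschitz with values in $[-1,1]$, and that
$$\|g-F\|_\lambda\le\bar\lambda^{1/2}\delta<\varepsilon. \tag{11}$$
Here $X$ lists the generators of degree less than $k$, and $Y=(Y_1,\dots,Y_N)$ lists those of degrees $m_a\ge k$. The latter are flat, because $k\ge2$. After a linear change of variables within each $\mathcal G_m$, we may assume that the $Y_a$ are orthonormal in $\mathcal H$.

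**Step 3: averaging out the high degrees.** Expand $\psi(x,y)=\sum_\kappa\psi_\kappa(x)H_\kappa(y)$. Each $\psi_\kappa$ is bounded and Lipschitz, and $|\psi_0|\le1$. Put $h=\psi_0(X)$ and $w=F-h$.

Fix $r\in[0,1)$ and let $(b,b')$ be $r$-correlated. The pairs $(b_i,b_i')$ are i.i.d. on $[p]^2$, with full support. A homogeneous polynomial in $b$ alone keeps its degree and its value of $\tau$ on this larger space, as one sees by completing the $e_a(b_i)$ to an orthonormal basis. The same is true for $b'$.

Lemma 8 therefore applies to $(X_t(b),X_t(b'))$ and $(Y_t(b),Y_t(b'))$. In the limit, the pairs $(Y_a(b),Y_a(b'))$ are independent standard Gaussian pairs with correlations $r^{m_a}$, and they are independent of $(X(b),X(b'))$. By (3) and the orthogonality relations of Hermite polynomials,
$$\begin{aligned}\sum_Mr^M\|\Pi_Mw\|^2&=\lim\mathbb E[w_t(b)w_t(b')]\\&=\sum_{\kappa\ne0}r^{\kappa\cdot\mathbf m}\lim\mathbb E\big[\psi_\kappa(X_t(b))\,\psi_\kappa(X_t(b'))\big]\\&=\sum_{\kappa\ne0}\sum_jr^{j+\kappa\cdot\mathbf m}\|\Pi_j\psi_\kappa(X)\|^2.\end{aligned}$$
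These power series in $r$ agree on $[0,1)$, so their coefficients agree. Consequently
$$\|w\|_\lambda^2=\sum_{\kappa\ne0}\sum_j\lambda_{j+\kappa\cdot\mathbf m}\lim\|\Pi_j\psi_\kappa(X_t)\|^2.$$
For each $t$, the function $(b,y)\mapsto\psi(X_t(b),y)$ is a profile of order $k$, with $J=d_t$. Every finite partial sum above is thus at most $V_k$, and so $\|w\|_\lambda^2\le V_k$.

Together with (11), this gives $\lim\|g_t-h_t\|_\lambda<\sqrt{V_k}+\varepsilon$. After rescaling $X$, we see that $h_t=\psi_0(X_t)$ belongs to $\mathcal C_t$ for all large $t$. This contradicts (10). ∎

## C. Proof of the upper bound in Theorem 1

**A small net.** For fixed $K$ and $\delta>0$, the class $\mathcal C_K$ has a $\delta$-net in $L^2$ of logarithmic size $O(d^{k-1})$. Indeed, each $X_a$ ranges over a Euclidean unit ball of dimension at most $(pd)^{k-1}$, and $\eta$ is $K$-Lipschitz. Moreover, $\mathbb P(|X|>L)\le K/L^2$. So $\eta$ only needs to be approximated on a fixed ball, where the Arzelà–Ascoli theorem gives a finite net independent of $d$.

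By Theorem 3, there is therefore a set $\mathcal N$ of $[-1,1]$-valued functions with $\log(2|\mathcal N|)\le Cd^{k-1}$ such that
$$\min_{h\in\mathcal N}\|g-h\|_\lambda^2\le V_k+\varepsilon/2\qquad\text{for every }g:[p]^d\to[-1,1].$$

**Selection.** Suppose that we observe i.i.d. pairs $(b^{(i)},y_i)$ with $b^{(i)}$ uniform, $|y_i|\le B$ and $\mathbb E[y_i\mid b^{(i)}]=g(b^{(i)})$. LIME's sample has this form, with $y_i=f(x_i)$, $g=\bar f$ and $B=1$.

Let $\Lambda=\sum_m\lambda_m\Pi_m$, so that $\|g-h\|_\lambda^2=\|g\|_\lambda^2+\|h\|_\lambda^2-2\langle g,\Lambda h\rangle$. Write $[\cdot]_L$ for clipping to $[-L,L]$, and put
$$S(h)=\frac1n\sum_iy_i\,[\Lambda h(b^{(i)})]_L.$$
As an estimate of $\langle g,\Lambda h\rangle$, this has bias at most $\|\Lambda h\|^2/L\le\bar\lambda^2/L$. Hoeffding's lemma and the sub-Gaussian maximal inequality then give
$$\mathbb E\max_{h\in\mathcal N}|S(h)-\langle g,\Lambda h\rangle|\le\frac{\bar\lambda^2}L+BL\sqrt{\frac{2\log(2|\mathcal N|)}n}=:\zeta.$$

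Let $\hat h$ minimize $\|h\|_\lambda^2-2S(h)$ over $\mathcal N$, and return $\mathcal E\hat h$. The risk is at most $V_k+\varepsilon/2+4\zeta$. Choosing first $L$ and then $C_0$ large enough makes $4\zeta\le\varepsilon/2$. ∎

## D. Proof of the lower bound in Theorem 1

We may assume $V_k>\varepsilon$. Fix a profile $(\psi,\mathbf m)$ of order $k$ with value $v>V_k-\varepsilon/2$. The value is continuous in $\psi\in L^2$. After rounding, we may therefore assume that $\psi$ takes a finite number $L$ of values.

**A random model.** Let $D_a=\binom{d-J}{m_a}(p-1)^{m_a}$, and set
$$G_a=D_a^{-1/2}\sum_\alpha\theta_{a,\alpha}e_\alpha.$$
The sum runs over the $\alpha$ of degree $m_a$ supported on the last $d-J$ coordinates, and the $\theta_{a,\alpha}$ are independent standard Gaussian variables. Our model is constant on each cell:
$$f(b)=\psi\big(b_1,\dots,b_J,G_1(b),\dots,G_N(b)\big).$$
For fixed $b$ and $b'$, the variables $G_a(b)$ and $G_a(b')$ are standard Gaussian, with correlation
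$$K_a(b,b')=\binom{d-J}{m_a}^{-1}\sum_{\substack{S\subseteq\{J+1,\dots,d\}\\|S|=m_a}}\ \prod_{i\in S}\frac{p\mathbf 1_{b_i=b_i'}-1}{p-1}.$$

Put $w=f-\mathbb E_\theta f$, and take $(b,b')$ to be $r$-correlated. Then $K_a$ is a U-statistic in bounded i.i.d. variables of mean $r$, so $K_a\to r^{m_a}$ in probability as $d\to\infty$. It is independent of the first $J$ coordinates. By the Hermite expansion and dominated convergence,
$$\sum_Mr^M\,\mathbb E_\theta\|\Pi_Mw\|^2=\sum_{\kappa\ne0}\mathbb E\Big[\prod_aK_a^{\kappa_a}\Big]\sum_jr^j\|\Pi_j\psi_\kappa\|^2\ \longrightarrow\ \sum_{\kappa\ne0}\sum_jr^{j+\kappa\cdot\mathbf m}\|\Pi_j\psi_\kappa\|^2.$$
These power series have nonnegative coefficients of total mass at most $1$. Convergence on $[0,1)$ therefore implies convergence of each coefficient. Hence
$$\liminf_{d\to\infty}\mathbb E_\theta\|w\|_\lambda^2\ge v. \tag{12}$$

**No small family correlates with $w$.** Fix $\delta>0$. Choose $\tilde\psi$ within $\delta$ of $\psi$ in $L^2$ and Lipschitz in $y$, with constant $\ell$, say. Define $\tilde w$ from $\tilde\psi$ as $w$ was defined from $\psi$. Then $\mathbb E_\theta\|w-\tilde w\|^2\le\delta^2$.

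Let $D=\min_aD_a$, so that $D=\Omega(d^k)$. For any $\phi$ with $\|\phi\|\le1$, the map $\theta\mapsto\langle\tilde w,\phi\rangle$ is centered and $(\ell/\sqrt D)$-Lipschitz. Gaussian concentration therefore gives, for each finite subset $\mathcal F$ of the unit ball,
$$\mathbb E_\theta\max_{\phi\in\mathcal F}|\langle w,\phi\rangle|\le\delta+\ell\sqrt{2\log(2|\mathcal F|)/D}. \tag{13}$$

**Conclusion.** Condition on the internal randomness of the method. Each query has at most $L$ possible answers, so the output $\hat e$ lies in a fixed set of at most $L^n$ elements.

For each of them, choose a unit vector $u$ spanning a line that contains $\hat e-\mathcal E\,\mathbb E_\theta f$. The error is at least the squared distance from $\mathcal Ew$ to this line:
$$\|\hat e-\mathcal Ef\|^2\ge\|w\|_\lambda^2-\langle w,\mathcal E^*u\rangle^2.$$
We have $\|\mathcal E^*u\|\le\bar\lambda^{1/2}$ and $\|w\|\le2$. So (12) and (13) give
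$$\mathbb E_\theta\|\hat e-\mathcal Ef\|^2\ge v-o(1)-2\bar\lambda\Big(\delta+\ell\sqrt{2\log(2L^n)/D}\Big).$$
Choose $\delta$ small, then $c_0$ small and $d_0$ large. The right-hand side is then at least $V_k-\varepsilon$, and the worst-case risk is at least this average. ∎

## E. A differentiated form of Borell's inequality

**Lemma 9.** *For $0<s\le1/16$ and $\psi:\mathbb R^N\to[-1,1]$,*
$$\sum_{l\ge1}ls^{l-1}W_l(\psi)\le\frac2{\pi\sqrt{1-s^2}},$$
*with equality for $\sigma(y)=\operatorname{sign}(y_1)$.*

*Proof.* The equality follows by differentiating the equality case of (7).

*Reduction to one dimension.* For $\psi:\mathbb R\to[-1,1]$ with Hermite coefficients $\hat\psi_l$, define the quadratic form
$$B(\psi)=2s\hat\psi_0^2+\sum_{l\ge1}ls^{l-1}\hat\psi_l^2.$$
In dimension $N$, rotate so that the linear part of $\psi$ is a multiple of $y_1$. The weights $ls^{l-1}$ decrease for $l\ge1$. Hence a Hermite term of degree $l\ge1$ in $y_1$ has weight at most $ls^{l-1}$. A nonconstant term that does not involve $y_1$ has total degree at least $2$, so its weight is at most $2s$.

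The left-hand side of the lemma is thus at most the average of $B(\psi(\cdot,y_2,\dots,y_N))$. It suffices to prove $B(\psi)\le B(\sigma)$ in dimension one. We may assume $\hat\psi_1\ge0$.

*Far from $\sigma$.* If $\hat\psi_1\le0.764$, then $B(\psi)\le\hat\psi_1^2+(1-\hat\psi_1^2)/8<0.636<2/\pi$, and we are done.

*Near $\sigma$.* Otherwise, put $\delta=\sigma-\psi$. This function has the sign of $y$ and satisfies $|\delta|\le2$. With $y$ standard Gaussian, set
$$D:=\mathbb E\big[|\delta||y|e^{-y^2/510}\big]\le\sqrt{2/\pi}-\hat\psi_1\le0.034.$$
We have $B(\sigma)-B(\psi)=2B(\sigma,\delta)-B(\delta)$, where $B(\cdot,\cdot)$ is the associated bilinear form.

Let $\Phi$ be the Gaussian distribution function. Differentiating $\sum_ls^l\hat\sigma_lH_l(y)=2\Phi\big(sy/\sqrt{1-s^2}\big)-1$ in $s$ gives
$$2B(\sigma,\delta)=\frac{2\sqrt{2/\pi}}{(1-s^2)^{3/2}}\,\mathbb E\Big[\delta\,y\,e^{-\frac{s^2y^2}{2(1-s^2)}}\Big]\ge1.59\,D. \tag{14}$$

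By Minkowski's inequality, $\sqrt{B(\delta)}\le\mathbb E[|\delta|\,a(y)]$, where $a(y)^2=2s+\sum_lls^{l-1}H_l(y)^2$. Differentiating Mehler's formula $\sum_ls^lH_l(y)^2=(1-s^2)^{-1/2}e^{sy^2/(1+s)}$ gives
$$a(y)^2=2s+\frac{e^{sy^2/(1+s)}}{\sqrt{1-s^2}}\Big(\frac s{1-s^2}+\frac{y^2}{(1+s)^2}\Big)\le e^{y^2/16}\big(y^2+\tfrac15\big).$$
Hence $a(y)\le0.47\cdot\mathbf 1_{|y|\le1}+1.1\,|y|e^{y^2/32}$. We bound the two contributions separately.

For the first, let $A=\mathbb E[|\delta|\mathbf 1_{|y|\le1}]$. Weighted by $|\delta|\mathbf 1_{|y|\le1}$, the law of $|y|$ has mass $A$ and density at most $1.6$. Its first moment is therefore at least $A^2/3.2$. So $A^2\le3.2\,e^{1/510}D$, and $A\le1.8\sqrt D$.

For the second, Hölder's inequality and $\mathbb E[|y|e^{0.27y^2}]=\sqrt{2/\pi}/0.46$ give
$$\mathbb E\big[|\delta||y|e^{y^2/32}\big]\le D^{7/8}\big(2\,\mathbb E[|y|e^{0.27y^2}]\big)^{1/8}\le1.17\,D^{7/8}\le0.33\sqrt D.$$

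Altogether, $B(\delta)\le(0.47\cdot1.8+1.1\cdot0.33)^2D\le1.47\,D$. Comparing with (14) completes the proof. ∎

## F. Proof of Proposition 2

Fix $\xi$ and the sample. Let $W=\operatorname{diag}(\pi_i)$ and $A=Z^\top WZ+\omega I$. For a response vector $y$, write $\hat\beta[y]=A^{-1}Z^\top Wy$. The matrix $P=A^{-1}Z^\top WZ$ is symmetric, with eigenvalues in $[0,1]$.

**A trace identity.** Let $|z|=\sum_{l\ge1}z_l$ and $z_0=1$. Then
$$\sum_{j=0}^d\hat\beta_j\big[z_j|z|\big]=\operatorname{Tr}\big(A^{-1}Z^\top W\operatorname{diag}(|z_i|)Z\big)=\sum_ih_i|z_i|,$$
where $h_i=\pi_iZ_i^\top A^{-1}Z_i\ge0$ and $\sum_ih_i=\operatorname{Tr}P\le d+1$.

On the left, the term $j=0$ equals $\sum_{l\ge1}P_{0l}\ge-\sqrt d$, and $\hat\beta_j[z_j^2]=P_{jj}\ge0$. So, for a uniformly random pair of distinct features $(j,l)$,
$$\mathbb E_{j,l}\,\hat\beta_j[z_jz_l]\le\frac{(d+1)\max_i|z_i|+\sqrt d}{d(d-1)}\le\frac{\max_i|z_i|}d+\frac3{d-1}.$$
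Each $|z_i|$ is binomial with parameters $d$ and $1/p$. Hence $\mathbb E\max_i|z_i|/d\le1/p+\sqrt{\log n/(2d)}$. In contrast, by (2), the limit coefficient $j$ of the model $z_jz_l$ equals $\frac1p+\frac{p-1}p\rho$.

**A model that does not depend on $\xi$.** Let $s$ and $s'$ be independent uniform elements of $\{-1,1\}^p$, and put $f(x)=s(b_j)s'(b_l)$. Then $\mathbb E_{s,s'}[f(\xi)f(x)]=z_jz_l$. Both $\hat\beta$ and $\beta^f$ are linear in $f$, so
$$\mathbb E\big[f(\xi)\big(\beta_j^f(\xi)-\hat\beta_j(\xi)\big)\big]\ge\frac{p-1}p\rho-\sqrt{\frac{\log n}{2d}}-\frac3{d-1}.$$
Since $|f(\xi)|=1$, the Cauchy–Schwarz inequality bounds $\mathbb E(\beta_j^f-\hat\beta_j)^2$ below by the square of the positive part of the right-hand side. The same bound holds for coordinate $l$. We add the two bounds, and conclude because the worst-case risk is at least the average over $f$. ∎
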